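\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mem}{{\rm Mem}}

\begin{document}

\begin{center}
{\bf On the cost of beating $n^{-1/2}$ by recursive approximation\\
in mixtures of known distributions}

\medskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The Probabilistic Editor and Assumed Density Filtering approximate a posterior
distribution by updating a short summary as each observation arrives. We find
how accurate any such method can be for the weights of a mixture of $J$ known
densities, when the true weights are bounded away from zero. Memory of order
$\log n$ suffices for total variation error $n^{-1/2}$. For error $n^{-s}$ with
$s>1/2$, at any fixed confidence level, the least possible memory, in natural
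units, is asymptotic to
$$\frac1{J!}\Big(\frac2{J-1}\Big)^{J-1}
\frac{\{(s-\frac12)\log n\}^J}{(\log\log n)^{J-1}},$$
provided that the $J-1$ likelihood ratios have a joint density bounded below on
some open set. Nothing is assumed about the updating rule or the approximating
family. The same memory is needed merely to report the posterior mean to within
$n^{-s-1/2}$. If the data may be revisited, as in Expectation Propagation, then
memory of order $\log n$ suffices for every $s$.

\medskip
\noindent{\em Some key words}: Approximate sufficiency; Assumed Density
Filtering; Lower bound; Memory; Mixing weights; Probabilistic Editor.
\end{abstract}

\section{Introduction}

A Dirichlet prior is conjugate for the weights of a mixture of known densities
only when the component labels are observed. Without the labels the posterior is
a Dirichlet mixture whose number of terms grows with the sample size $n$.
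Recursive methods avoid this growth by carrying a few hyperparameters, revising
them when an observation arrives and then discarding the observation. Examples
are Quasi-Bayes (Smith and Makov, 1978), the Probabilistic Editor (Titterington
et al., 1985, Chapter 6) and Assumed Density Filtering. Expectation Propagation
(Minka, 2001) uses a similar revision but returns to each observation repeatedly.

Hjort and Titterington (2026) argue that, for two known densities, the
Probabilistic Editor has the correct asymptotic mean and variance, and they
transfer this conclusion to Expectation Propagation. For $J>2$ components they
note that one Dirichlet has too few hyperparameters, and suggest a small mixture
of Dirichlets instead. They also mention the updating of several observations at
a time, examined by Makov (1983). This paper asks how much accuracy can be
gained by these or any other refinements of the recursion.

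With the whole sample at hand, a few more hyperparameters gain a great deal.
Allowing for skewness takes the error of a normal approximation from $n^{-1/2}$
to about $n^{-1}$ (Katsevich, 2023; Durante et al., 2024). Further derivatives
of the loglikelihood at its maximum give summaries that are sufficient to higher
orders (Michel, 1978). For recursive methods the theory has concentrated on
first-order correctness: Opper (1998) discusses efficiency, and Lee et al.\
(2025, 2026) prove Bernstein--von Mises theorems for updating in batches and one
observation at a time. The nearest lower bound known to us is that of Hayashi
and Tan (2018), who show that approximately sufficient statistics for $p$
parameters on a finite sample space need memory $(p/2)\log n$. That bound makes
no use of the order in which the data are read.

We show that recursion has a cost of its own, which begins at error $n^{-1/2}$.
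Suppose for example that the components are positive smooth densities on the
line. A fixed number of hyperparameters, each kept to $O(\log n)$ digits, can
reach error $n^{-1/2}$, but cannot improve on it by any power of $n$. Updating in
batches removes this obstacle only if the batch size is itself a power of $n$.
When the likelihood ratios fill out $J-1$ dimensions, which in this example is
automatic for $J=2$, we obtain the memory required together with its leading
constant. In that case we also show that unlimited precision does not help a
fixed smooth recursion: with $d$ real hyperparameters, it can have error
$o_P(n^{-1/2})$ at no more than $d/(J-1)$ values of the true weights.

Several ingredients are borrowed. Accumulating polynomial approximations to the
loglikelihood is the method of Huggins et al.\ (2017). Our count of Taylor
coefficients follows the entropy calculations for analytic functions of
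Kolmogorov and Tikhomirov (1961). Comparing two samples that lead to the same
state is standard in work on limited memory; see Berg et al.\ (2024) for a survey
of that subject. The rank argument of Section 6 is of the kind used for the
Koopman--Pitman--Darmois theorem (Barankin and Maitra, 1963).

\section{Overview of the framework and the results}

Fix $J\ge2$ and put $p=J-1$. Let $f_1,\ldots,f_J$ be known, linearly independent
densities, and let
$$f(x|\beta)=\sum_{j=1}^J\beta_jf_j(x),\qquad \beta_J=1-\beta_1-\cdots-\beta_p,$$
where $\beta=(\beta_1,\ldots,\beta_p)$ lies in the open simplex $S\subset\R^p$.
The observations $x_1,\ldots,x_n$ are independent with density $f(x|\beta^*)$,
and $\beta^*$ belongs to a closed cube $T\subset S$ with centre $c_0$ and nonempty
interior. The prior is any fixed Dirichlet distribution, and $\Pi$ denotes the
exact posterior. The score $y(\beta,x)\in\R^p$ has coordinates
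$\{f_j(x)-f_J(x)\}/f(x|\beta)$.

A {\em recursive scheme} reads the data in consecutive batches of size $N\le n$,
the last of which may be shorter. The usual case is $N=1$. Its state belongs to a
set of $M$ elements and evolves by
$$a^{(i)}=\Phi_i(a^{(i-1)},\ \mbox{$i$th batch}).$$
At the end it reports a distribution $Q$ on $S$ determined by the final state.
The maps $\Phi_i$ and the reporting rule are arbitrary measurable functions. They
may depend on $n$, on the model and on a random seed independent of the data. The
{\em memory} of the scheme is $\log M$, with natural logarithms throughout.

The error $\Delta(Q,\Pi)$ is any one of
$$\sup_{B\ {\rm Borel}}|Q(B)-\Pi(B)|,\qquad
\sup_{B\ {\rm a\ halfspace}}|Q(B)-\Pi(B)|,\qquad
n^{1/2}\Big|\int\beta\,dQ-\int\beta\,d\Pi\Big|.$$
The second concerns one-sided interval estimates, and the third measures the mean
on the scale of the posterior standard deviation. All results hold for each
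choice. Fix $\gamma\in(0,1)$, and let $\Mem_n(L,N)$ be the least memory of a
scheme for which
\begin{equation}
P_{\beta^*}\{\Delta(Q,\Pi)\le e^{-L}n^{-1/2}\}\ge\gamma
\quad\mbox{for all }\beta^*\in T. \label{goal}
\end{equation}

On a finite sample space the cell counts give $\Pi$ exactly with memory
$O(\log n)$, so a larger lower bound needs some continuity. For $1\le q\le p$ we
use the following condition.

\medskip
\noindent$({\rm C}_q)$\quad Under $f(x|c_0)$, the joint law of some $q$
coordinates of $y(c_0,x)$ is bounded below by a positive multiple of Lebesgue
measure on a cube in $\R^q$.

\medskip
\noindent Condition $({\rm C}_1)$ holds whenever the $f_j$ are positive and
continuously differentiable on the line, since $y_1(c_0,\cdot)$ is then not
constant. Condition $({\rm C}_p)$ says that the law of the likelihood ratios is
bounded below by a positive multiple of Lebesgue measure on some open set. It
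holds, for example, for normal components on $\R^p$ with a common covariance
matrix and affinely independent means. Put
$$\lambda_q=\tfrac12\log(N+L^q),\qquad H_q=\frac{L^{q+1}}{(q+1)!\,\lambda_q^q}.$$

\begin{theorem}\label{main}
Let $L=L_n\to\infty$ with $L=O(\log n)$, and let $N=N_n$.
\begin{itemize}
\item[\rm(a)] If $\log N=o(L)$ and $({\rm C}_q)$ holds, then
$\Mem_n(L,N)\ge\{1-o(1)\}H_q$.
\item[\rm(b)] If $\log N=o(L)$, then $\Mem_n(L,N)\le\{1+o(1)\}H_p+O(\log n)$.
\item[\rm(c)] Fix $\alpha\in(0,1)$. If $N\ge n^\alpha$, then
$\Mem_n(L,N)=O(\log n)$. Memory $O(\log n)$ also suffices for (\ref{goal}) with
$N=1$ if a preliminary pass through the first $\lceil n^\alpha\rceil$
observations is allowed.
\end{itemize}
\end{theorem}

Substitution in the theorem gives the following consequences.

\begin{corollary}
Fix $s>1/2$.
\begin{itemize}
\item[\rm(i)] Under $({\rm C}_p)$, with $N=1$, the least memory for error $n^{-s}$
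is asymptotic to
$$\frac1{J!}\Big(\frac2{J-1}\Big)^{J-1}
\frac{\{(s-\frac12)\log n\}^J}{(\log\log n)^{J-1}}.$$
For two components this is $(s-\frac12)^2(\log n)^2/\log\log n$.
\item[\rm(ii)] Under $({\rm C}_p)$, with $N=1$ and $L$ as in the theorem, memory
$O(\log n)$ suffices for error $e^{-L}n^{-1/2}$ if and only if
$L=O\{(\log n)^{1/J}(\log\log n)^{1-1/J}\}$.
\item[\rm(iii)] Under $({\rm C}_1)$, error $n^{-s}$ cannot be achieved with memory
$O(\log n)$ and batch size $n^{o(1)}$.
\end{itemize}
\end{corollary}

The form of $H_p$ can be anticipated as follows. The first $m$ observations move
the final posterior by about $n^{-1/2}$ times their total score at $\beta^*$, so
that score must be remembered to within $e^{-L}$. When they are discarded,
however, $\beta^*$ is known only to within $m^{-1/2}$. The score must therefore
be remembered throughout a region of that size, which costs about
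$L-\frac12j\log m$ for each Taylor coefficient of degree $j$. The total is
greatest when $m$ is just large enough for the relevant coefficients to vary
freely, and this happens near $m=L^p$.

\section{The influence of the early observations}

\subsection{Preamble}

The letter $C$ denotes a constant that may change from line to line. It may
depend on the model, the prior, $T$ and other fixed quantities, but not on $n$ or
on the scheme. For $c\in T$ the score $y(c,x)$ is uniformly bounded, and
\begin{equation}
f(x|c+t)/f(x|c)=1+y(c,x)\cdot t. \label{linear}
\end{equation}
Its covariance matrix $I(c)$ is uniformly positive definite on $T$, by linear
independence and compactness. In multi-index notation, for small $t$,
\begin{equation}
\log\frac{f(x|c+t)}{f(x|c)}=\sum_{|\nu|\ge1}b_\nu(c,x)t^\nu,\qquad
b_\nu(c,x)=(-1)^{|\nu|-1}\frac{(|\nu|-1)!}{\nu!}\,y(c,x)^\nu. \label{taylor}
\end{equation}
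Choose $C_0\ge1$ such that $|b_\nu(c,x)|\le C_0^{|\nu|}$ for all $c\in T$, $x$ and
$\nu$, and define
$$\Lambda(r)=-\log(8pC_0r).$$

\begin{lemma}\label{round}
Let $c\in T$, $L'>0$, $\Lambda=\Lambda(r)>0$ and $k=\lceil L'/\Lambda\rceil$.
Delete from (\ref{taylor}) the terms of degree above $k$, and alter each
remaining coefficient by at most $\exp\{-L'+(|\nu|-1)\Lambda\}$. Then the gradient
changes by at most $Ce^{-L'}$ for $t\in[-2r,2r]^p$.
\end{lemma}

\begin{proof}
Every coefficient of degree $j$, whether deleted or altered, changes by at most
$C_0^je^{-L'+(j-1)\Lambda}$. There are at most $p^j$ monomials of degree $j$, and
each has gradient of length at most $j(2r)^{j-1}$. The total change is at most
$pC_0e^{-L'}\sum_{j\ge1}j4^{1-j}$.
\end{proof}

We shall twice need the following count. Suppose that $\log N=o(L)$, so that both
$\lambda_q$ and $L/\lambda_q$ tend to infinity. Let $L'\sim L$,
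$\Lambda\sim\lambda_q$ and $k\sim L/\lambda_q$. There are
$\binom{j+q-1}{q-1}\sim j^{q-1}/(q-1)!$ multi-indices of degree $j$ in $q$
variables, and so, summing over such multi-indices,
\begin{equation}
\sum_{1\le|\nu|\le k}\{L'-(|\nu|-1)\Lambda\}\ \sim\
\int_0^{L/\lambda_q}\frac{j^{q-1}}{(q-1)!}(L-j\lambda_q)\,dj=H_q. \label{count}
\end{equation}
The number of terms is of order $H_q/L$. An error that is uniformly $o(L)$ in each
term, such as $O(k)$, is therefore negligible.

\subsection{Regularity of the posterior}

Write $z=n^{1/2}(\beta-\beta^*)$. Call a distribution on $S$ {\em $A$-regular at}
$\beta^*$ if, under it, $z$ has density at least $1/A$ on $\{|z|\le1\}$,
$E|z|^2\le A$, and the probability that $|z|>\log n$ is at most
$\exp\{-(\log n)^2/A\}$.

\begin{lemma}\label{regular}
Given $\eta>0$, there is $A$ such that the following holds for all large $n$, all
$0\le m\le n^{1/3}$ and all $\beta^*\in T$. With probability at least $1-\eta$, the
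observations $x_{m+1},\ldots,x_n$ are such that $\Pi$ is $A$-regular at $\beta^*$
for every choice of $x_1,\ldots,x_m$.
\end{lemma}

\begin{proof}
Put $y_i=y(\beta^*,x_i)$. By Chebyshev's inequality, with probability at least
$1-\eta$ we have $|\sum_{i>m}y_i|\le Cn^{1/2}$ and the least eigenvalue of
$\sum_{i>m}y_iy_i^{\rm T}$ is at least $n/C$. Since the scores are bounded, the
same then holds for the sums over all $i$, with a larger $C$, whatever
$x_1,\ldots,x_m$ may be.

On any bounded part of $(-1,\infty)$ we have $\log(1+w)\le w-w^2/C$, while
$\log(1+w)\ge w-w^2$ for $|w|\le1/2$. By (\ref{linear}), the loglikelihood ratio
of $\beta$ to $\beta^*$ is thus at most $C|z|-|z|^2/C$ throughout $S$, and at least
$-C$ for $|z|\le1$. The prior density is bounded above and away from zero on a
fixed neighbourhood of $T$. Outside that neighbourhood the likelihood ratio is at
most $e^{-n/C}$. The three properties follow on integrating.
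\end{proof}

\subsection{The effect of changing the score}

\begin{lemma}\label{shift}
Given $A$ and $K$, there is $\delta>0$ such that the following holds for all large
$n$. Let $\Pi$ and $\Pi'$ be $A$-regular at $\beta^*$, with
$d\Pi'\propto e^h\,d\Pi$. Suppose that $v\in\R^p$ satisfies
$n^{-K}\le|v|\le n^{1/3}$, and that $|\nabla h(\beta)-v|\le\delta|v|$ whenever
$|z|\le\log n$. Then
$$\Delta(\Pi,\Pi')\ge\delta|v|n^{-1/2}.$$
\end{lemma}

\begin{proof}
Conditioning both distributions on $|z|\le\log n$ changes $\Delta$ by less than
any power of $n$, so we work with the conditional distributions. Take
$h(\beta^*)=0$, and put $\tau=|v|n^{-1/2}$ and $\xi=v\cdot z/|v|$. Then
$|h-\tau\xi|\le\delta\tau|z|$. As $\tau\log n\to0$, for large $n$ we have
$$|e^h-1-\tau\xi|\le2\delta\tau|z|,\qquad e^h\le2.$$
Let $g(\xi)$ be either $\xi$ or the indicator of $\xi>0$. With $\xi'$ an
independent copy of $\xi$,
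$${\rm cov}_\Pi\{g(\xi),\xi\}=\tfrac12E_\Pi[\{g(\xi)-g(\xi')\}(\xi-\xi')]\ge1/C,$$
because the integrand is nonnegative and $z$ has density at least $1/A$ on the
unit ball. By the Cauchy--Schwarz inequality and the bound on $E|z|^2$, for small
$\delta$,
$$E_{\Pi'}g-E_\Pi g=\frac{{\rm cov}_\Pi(g,e^h)}{E_\Pi e^h}
\ge\frac\tau2\Big(\frac1C-C\delta\Big).$$
This exceeds $2\delta\tau$ if $\delta$ is small enough. The indicator deals with
the first two choices of $\Delta$, and $g(\xi)=\xi$ with the third.
\end{proof}

\section{The lower bound}

\subsection{Preamble}

This section proves Theorem \ref{main}(a). We need two facts about polynomials,
whose proofs are in the Appendix. Let $\|R\|$ be the largest absolute value of a
coefficient of the polynomial $R$.

\begin{lemma}\label{remez}
Let $U$ be uniform on a fixed cube in $\R^q$. There is $C$ such that
$P\{|R(U)|\le\theta^k\|R\|\}\le C\theta$ for all $k\ge1$, all $\theta>0$ and all
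nonzero polynomials $R$ of degree at most $k$.
\end{lemma}

\begin{lemma}\label{sums}
Let $y_1,\ldots,y_m$ be independent, with a fixed law on $\R^q$ that is bounded
below by a positive multiple of Lebesgue measure on a cube. Let $\sigma\in\R^D$ be
the vector of power sums $\sigma_\nu=\sum_iy_i^\nu$, $1\le|\nu|\le k$. Given
$\eta>0$, there is $C$ such that, whenever $m\ge CD$, some Borel set
$G\subset\R^D$ satisfies
$$P(\sigma\in G)\ge1-\eta,\qquad
P(\sigma\in G\cap B)\le e^{CkD}\,{\rm vol}(B)\quad\mbox{for all Borel }B.$$
\end{lemma}

Consider a scheme with $M$ states that satisfies (\ref{goal}). Let $m$ be the
least multiple of $N$ with $m\ge L^q$, and put
$$\epsilon=e^{-L},\qquad r=\frac{m^{-1/2}}{\log m},\qquad
k=\Big\lceil\frac{L+2\log m}{\Lambda(r)}\Big\rceil.$$
Then $m=n^{o(1)}$ and $\log(1/r)\sim\Lambda(r)\sim\lambda_q$. Also
$k\sim L/\lambda_q$, so that $k\to\infty$ and $k=o(\log n)$.

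Write $Y=(x_1,\ldots,x_m)$. Let $\sigma(Y)\in\R^D$ be the power sums, up to degree
$k$, of the $q$ coordinates of $y(c_0,x_i)$ that appear in $({\rm C}_q)$. Since
$D=O(k^q)=o(m)$, Lemma \ref{sums} applies. We use it, and Lemma \ref{regular},
with $\eta=\gamma/5$.

\subsection{Initial samples that the scheme confuses}

Draw $\beta^*$ uniformly from $c_0+[-r,r]^p$. By (\ref{linear}), the chi-squared
divergence of the law of $Y$ under $\beta^*$ from its law under $c_0$ is at most
$(1+Cr^2)^m-1=o(1)$. We may therefore generate $Y$ under $c_0$, and the remaining
data under $\beta^*$, and still have success probability at least $\gamma-o(1)$.
Fix a value of the seed for which this holds. Now $Y$ is independent of
$$W=(\beta^*,x_{m+1},\ldots,x_n),$$
and $Q$ is a function of $W$ and the state $a(Y)$ reached after $m$ observations.

Let ${\cal E}(Y,W)$ be the event that $\Delta(Q,\Pi)\le\epsilon n^{-1/2}$, that
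$\sigma(Y)\in G$, and that $W$ belongs to the event of Lemma \ref{regular}. Its
probability is at least $\gamma/2$ for large $n$. Let $Y'$ be a conditionally
independent copy of $Y$ given $a(Y)$, also independent of $W$. By Jensen's
inequality,
$$P\{{\cal E}(Y,W)\cap{\cal E}(Y',W)\}
=E\big[P\{{\cal E}(Y,W)\mid a(Y),W\}^2\big]\ge\gamma^2/4.$$
Call a pair $(Y,Y')$ with $a(Y)=a(Y')$ {\em confused} if this intersection has
probability at least $\gamma^2/8$ over $W$. It follows that
\begin{equation}
P\{(Y,Y')\mbox{ is confused}\}\ge\gamma^2/8. \label{confused}
\end{equation}

\subsection{Confused samples have nearly equal power sums}

Fix a confused pair. The scheme reports the same $Q$ for both members, whatever
data follow. Hence there is a set $F$, occupying at least a fraction $\gamma^2/8$
of the cube $c_0+[-r,r]^p$, with the following property. For every $\beta^*\in F$,
some continuation of the data makes the two posteriors $\Pi$ and $\Pi'$ both
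$A$-regular at $\beta^*$, with
\begin{equation}
\Delta(\Pi,\Pi')\le2\epsilon n^{-1/2}. \label{near}
\end{equation}
Here $d\Pi'\propto e^h\,d\Pi$, where $h$ is the loglikelihood of $Y'$ minus that of
$Y$. The function $h$ does not depend on the continuation.

Let $R$ be the Taylor polynomial of $h$ of degree $k$ at $c_0$. By Lemma
\ref{round},
\begin{equation}
|\nabla h-\nabla R|\le 2mCe^{-L-2\log m}\le\epsilon
\quad\mbox{on }c_0+[-2r,2r]^p. \label{trunc}
\end{equation}
Let $V$ be the largest absolute coefficient of the $p$ polynomials
$w\mapsto(\partial_jR)(c_0+rw)$. Choose a constant $\theta>0$ for which the bound
in Lemma \ref{remez}, for the cube $[-1,1]^p$, is less than $\gamma^2/8$. We claim
that, for all large $n$,
\begin{equation}
V\le(2/\theta)^k\epsilon. \label{claim}
\end{equation}

Suppose otherwise. By Lemma \ref{remez} there is $\beta^*\in F$ such that
$v=\nabla R(\beta^*)$ satisfies
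$$|v|>\theta^kV>2^k\epsilon.$$
A polynomial of degree at most $k$ with coefficients bounded by $V$ has Lipschitz
constant at most $C^kV$ on $[-2,2]^p$. Together with (\ref{trunc}) this gives, for
$|\beta-\beta^*|\le n^{-1/2}\log n$,
$$\frac{|\nabla h(\beta)-v|}{|v|}\le2^{-k}+(C/\theta)^k\,\frac{\log n}{rn^{1/2}}.$$
The right-hand side does not depend on the pair, and it tends to zero because
$k\to\infty$, $k=o(\log n)$ and $1/r=n^{o(1)}$. Moreover
$\epsilon\le|v|\le Cm\le n^{1/3}$, and $\epsilon\ge n^{-K}$ for a constant $K$.
Lemma \ref{shift} now gives $\Delta(\Pi,\Pi')\ge\delta2^k\epsilon n^{-1/2}$. This
contradicts (\ref{near}) and proves (\ref{claim}).

The coefficient of $(\beta-c_0)^\nu$ in $R$ is at most $Vr^{1-|\nu|}$ in absolute
value, and $(|\nu|-1)!/\nu!\ge1/k$ in (\ref{taylor}). Every confused pair
therefore satisfies
\begin{equation}
|\sigma_\nu(Y')-\sigma_\nu(Y)|\le\rho_\nu:=k(2/\theta)^k\epsilon\,r^{1-|\nu|},
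\qquad1\le|\nu|\le k. \label{box}
\end{equation}

\subsection{Counting the states}

Put $\pi=e^{CkD}\prod_\nu(2\rho_\nu)$. By (\ref{box}) and Lemma \ref{sums}, the
samples that are confused with any given $Y$ form a set of unconditional
probability at most $\pi$. Given $Y$ with $a(Y)=a$, the probability that $Y'$
falls in this set is at most $\pi/P\{a(Y)=a\}$. Averaging over $Y$ and using
(\ref{confused}), we obtain $\gamma^2/8\le M\pi$. Thus, by (\ref{count}),
$$\log M\ge\sum_{1\le|\nu|\le k}\{L-(|\nu|-1)\log(1/r)-O(k)\}-O(1)
=\{1-o(1)\}H_q.$$
This proves Theorem \ref{main}(a).

\section{A recursion that attains the bound}

\subsection{Preamble}

We turn to Theorem \ref{main}(b), and write $\lambda=\lambda_p$. The scheme holds
its first few observations until a rough estimate of $\beta^*$ is available. It
then accumulates Taylor coefficients about a sequence of improving estimates.

Let $m_1$ be the least multiple of $N$ with $m_1\ge L^p/(\log L)^{p+1}$, and put
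$$\omega=1+\lceil(L/\lambda)^{1/2}\rceil,\qquad m_2=m_1^\omega,\qquad
m_{i+1}=m_i^2\quad(i\ge2).$$
Then $\log m_1\sim2\lambda$, $\omega\to\infty$ and $\log m_2=o(L)$. Block 1
consists of observations $1,\ldots,m_2$. For $i\ge2$, block $i$ consists of
observations $m_i+1,\ldots,m_{i+1}$. The blocks stop at $n$. Define
$$r_i=m_i^{-1/2}\log m_i,\qquad L_i=L+2\log m_{i+1},\qquad
\Lambda_i=\Lambda(r_i),\qquad k_i=\lceil L_i/\Lambda_i\rceil.$$

\subsection{The recursive step}

The state has three parts.

{\em Centres.} By (\ref{linear}), $c_0+I(c_0)^{-1}y(c_0,x)$ is a bounded unbiased
estimator of $\beta^*$. Keep the running sum of these vectors, each rounded to
the grid $n^{-1}\mathbb Z^p$. At time $m_i$ record the point $c_i$ of
$T\cap m_i^{-1}\mathbb Z^p$ nearest to the current average.

{\em Held observations.} The score at any $\beta$ depends on $x$ only through
$$u(x)=\frac{(f_1(x),\ldots,f_p(x))}{f_1(x)+\cdots+f_J(x)}\in\bar S,$$
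and it is a Lipschitz function of $u$, uniformly for $\beta$ near $T$. For each
observation in a batch that ends before time $m_1$, store a point of $\bar S$
within $e^{-L_1}$ of $u(x)$. At time $m_1$, when $c_1$ becomes available, use these
points in place of the observations in the next step.

{\em Coefficients.} For each observation $x$ in block $i$ and each $\nu$ with
$1\le|\nu|\le k_i$, round $b_\nu(c_i,x)$ to the nearest multiple of
$\exp\{-L_i+(|\nu|-1)\Lambda_i\}$, and add it to a running total $B_{i\nu}$.

At the end let
$$\tilde\ell(\beta)=\sum_i\sum_\nu B_{i\nu}(\beta-c_i)^\nu,\qquad
\Omega=\bigcap_i\{\beta:|\beta-c_i|\le2r_i\}.$$
Report the distribution $Q$ on $\Omega$ whose density is proportional to the prior
density times $\exp\tilde\ell$. If $\Omega$ has no interior, report the prior.

\subsection{Accuracy}

By Chebyshev's inequality, the probability that $|c_i-\beta^*|>r_i$ for some $i$
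is at most $C\sum_i(\log m_i)^{-2}=o(1)$. Apply Lemma \ref{regular} with $m=0$ and
$\eta=(1-\gamma)/2$. For large $n$, with probability at least $\gamma$, all the
centres satisfy $|c_i-\beta^*|\le r_i$ and $\Pi$ is $A$-regular at $\beta^*$.
Assume this from now on. Since $r_i\ge n^{-1/2}\log n$, the convex set $\Omega$
contains the ball $|z|\le\log n$.

Let $\ell$ be the exact loglikelihood. By Lemma \ref{round} and the Lipschitz
property above, throughout $\Omega$,
$$|\nabla(\tilde\ell-\ell)|\le C\sum_im_{i+1}e^{-L_i}
=Ce^{-L}\sum_im_{i+1}^{-1}=o(e^{-L}).$$
Consequently $dQ\propto w\,d\Pi$, where $w=0$ outside $\Omega$ and
$|w-1|\le o(e^{-L})n^{-1/2}|z|$ on $\Omega$. Regularity and $L=O(\log n)$ give
$$\int(1+|z|)\,|w-1|\,d\Pi\le o(e^{-L})n^{-1/2}+Cn^{1/2}e^{-(\log n)^2/A}
=o(e^{-L}n^{-1/2}).$$
After normalising we have $\int(1+|z|)\,d|Q-\Pi|=o(e^{-L}n^{-1/2})$, which gives
(\ref{goal}) for all three choices of $\Delta$.

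\subsection{Memory}

The running sum and the centres take $O(\log n+\sum_i\log m_i)=O(\log n)$.
Observations are held only if $m_1>N$, in which case $\lambda=O(\log L)$. There
are fewer than $L^p/(\log L)^{p+1}$ of them, and each takes $O(L)$, so together
they take $o(H_p)$.

The spacing of the grid for $B_{i\nu}$ is at most one, and
$|B_{i\nu}|\le2m_{i+1}C_0^{|\nu|}$. This total therefore takes at most
$$L_i-(|\nu|-1)\Lambda_i+O(k_i+\log m_{i+1}).$$
For block 1 we have $L_1\sim L$, $\Lambda_1\sim\lambda$ and $k_1+\log m_2=o(L)$, so
that by (\ref{count}) the block takes $\{1+o(1)\}H_p$. For $i\ge2$ we have
$k_i=O(1+L/\log m_i)$, and block $i$ takes at most
\begin{equation}
C(1+L/\log m_i)^p(L+\log m_i). \label{later}
\end{equation}
Now $\log m_i$ doubles at each step. The terms (\ref{later}) with $\log m_i\le L$
thus sum to $O\{L^{p+1}/(\log m_2)^p\}=O(H_p/\omega^p)=o(H_p)$, and the others sum
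to $O(\log n)$. This proves Theorem \ref{main}(b).

\subsection{Large batches, or a second look at the data}

For Theorem \ref{main}(c), take $m_1=N$ in the first case and
$m_1=\lceil n^\alpha\rceil$ in the second, and put $m_{i+1}=m_i^2$ for all $i\ge1$.
No observation need be held, since $c_1$ is found from the first batch or from
the preliminary pass. The argument of Section 5.3 is unchanged. The number of
blocks is bounded, and (\ref{later}) now applies to every block and is
$O(\log n)$. This completes the proof of Theorem \ref{main}.

\section{Hyperparameters of unlimited precision}

A single real number can encode the whole sample, so a result about exact real
hyperparameters needs some regularity of the updating rule. A {\em smooth
recursion} has a fixed initial state in an open set ${\cal A}\subset\R^d$, and
updates $a^{(i)}=\Phi_i\{a^{(i-1)},u(x_i)\}\in{\cal A}$. The maps $\Phi_i$ do not
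depend on $n$ and are continuously differentiable on ${\cal A}\times S$. The
reported distribution $Q_n$ is any measurable function of $n$ and $a^{(n)}$. The
Probabilistic Editor for two known densities is an example with $d=2$.

\begin{theorem}\label{smooth}
Assume $({\rm C}_p)$. For any smooth recursion with $d$ hyperparameters, there are
at most $d/(J-1)$ points $\beta^*\in S$ at which $n^{1/2}\Delta(Q_n,\Pi)\to0$ in
probability.
\end{theorem}

\begin{proof}
Put $u_J=1-u_1-\cdots-u_p$ and $\langle\beta,u\rangle=\sum_{j\le J}\beta_ju_j$, so
that $y_j(\beta,u)=(u_j-u_J)/\langle\beta,u\rangle$. The map $u\mapsto y(c_0,u)$ is
an invertible projective transformation. By $({\rm C}_p)$ there is thus an open
set $O\subset S$ on which the law of $u$, under any $\beta\in S$, is bounded below
by a positive multiple of Lebesgue measure.

Suppose that the convergence holds at distinct points $\beta^1,\ldots,\beta^K$,
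where $m=pK>d$. We first check that no nontrivial combination of the $m$ functions
$y_j(\beta^l,\cdot)$ is constant on $O$. Such a combination has the form
$\sum_l\phi_l(u)/\langle\beta^l,u\rangle$, where each $\phi_l$ is a linear form on
$\R^J$ that vanishes at $(1,\ldots,1)$. If it is constant on $O$, then by
homogeneity it is constant as a rational function on $\R^J$. The hyperplanes
$\langle\beta^l,u\rangle=0$ are distinct, so $\phi_l$ must be a multiple of
$\langle\beta^l,u\rangle$. Evaluation at $(1,\ldots,1)$ gives $\phi_l=0$.

It follows that the partial derivatives of $u\mapsto\{y(\beta^l,u)\}_{l\le K}$ at
points of $O$ span $\R^m$. Hence the map
$$\Gamma(u^1,\ldots,u^m)=\Big\{\sum_{i=1}^my(\beta^l,u^i)\Big\}_{l\le K}$$
has rank $m$ on a nonempty open subset of $O^m$. In that subset choose a point at
which the rank of $a^{(m)}$ is greatest, so that this rank is locally constant.
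Since $d<m$, the constant rank theorem gives local coordinates in which
$a^{(m)}$ does not depend on one of the coordinates, while some component
$\Gamma_l$ has nonzero derivative with respect to it. A small translation in this
coordinate is a diffeomorphism $\psi$ from an open set $O_1\subset O^m$ into
$O^m$, such that $a^{(m)}\circ\psi=a^{(m)}$ and $|\Gamma_l\circ\psi-\Gamma_l|$ is
bounded away from zero on $O_1$.

Take $\beta^*=\beta^l$. Let $Y$ be uniform on $O_1$, let $Y'=\psi(Y)$, and follow
both with the same independent observations from $f(x|\beta^*)$. The laws of $Y$
and $Y'$ are absolutely continuous with respect to the true law of the first $m$
values of $u$, so both errors are $o_P(n^{-1/2})$. The two reports coincide, and
therefore $\Delta(\Pi,\Pi')=o_P(n^{-1/2})$.

On the other hand, the difference $h$ of the loglikelihoods of $Y'$ and $Y$ has
bounded second derivatives near $\beta^*$. Its gradient at $\beta^*$ is
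$v=\Gamma_l(Y')-\Gamma_l(Y)$, whose length is bounded above and away from zero.
Lemmas \ref{regular} and \ref{shift}, with $T$ a cube about $\beta^*$, give
$\Delta(\Pi,\Pi')\ge n^{-1/2}/C$ with probability at least $1/2$ for large $n$.
This is a contradiction.
\end{proof}

\section{Discussion}

These results do not conflict with the first-order conclusions of Hjort and
Titterington (2026), but they limit how far a recursive method can go beyond
them. Under $({\rm C}_p)$, an editor based on a mixture of Dirichlets, with weights
and hyperparameters kept to $O(\log n)$ digits, needs at least a constant multiple
of $(\log n/\log\log n)^{J-1}$ components to reach error $n^{-s}$ for any $s>1/2$.
This is so however the components are merged or pruned. Likewise, under
$({\rm C}_1)$, no one-at-a-time version of a skewed approximation with memory
$O(\log n)$ can retain an error close to $n^{-1}$.

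The obstacle lies in the earliest observations, and Theorem \ref{main}(c) shows
that a second look at a vanishing fraction of the sample removes it. Returning to
the data, which is what separates Expectation Propagation from Assumed Density
Filtering, thus matters beyond first order. The construction that shows this is
not Expectation Propagation itself, whose higher-order accuracy in this problem
we have not studied.

Two cases remain open. For $J>2$ and smooth univariate components,
$({\rm C}_1)$ holds but $({\rm C}_p)$ fails. The threshold is still $n^{-1/2}$, but
the memory needed beyond it is determined only between the orders $H_1$ and $H_p$.
We have also not treated normal mixtures with an unknown mean, for which the
Taylor coefficients are no longer power sums.

\section{Appendix: The two polynomial lemmas}

\begin{proof}[Proof of Lemma \ref{remez}]
The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body
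${\cal K}\subset\R^q$, a measurable subset $F$ of positive volume and a polynomial
$R$ of degree at most $k$,
$$\sup_{\cal K}|R|\le\{4q\,{\rm vol}({\cal K})/{\rm vol}(F)\}^k\sup_F|R|.$$
Let ${\cal K}$ be the given cube. Bernstein's bound for the growth of a polynomial
away from an interval, applied to each variable in turn, bounds $|R|$ on the
complex unit polydisc by $C^k\sup_{\cal K}|R|$. Cauchy's inequalities then give
$\|R\|\le C^k\sup_{\cal K}|R|$. Taking
$F=\{y\in{\cal K}:|R(y)|\le\theta^k\|R\|\}$, we find that
${\rm vol}(F)/{\rm vol}({\cal K})\le4qC\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sums}]
Write the law of $y_i$ as a mixture in which the uniform distribution on the cube
has positive weight, and introduce the corresponding labels. If $m\ge CD$, then
with probability at least $1-\eta/4$ there are at least $D$ uniform labels.
Condition on the labels, and on all the $y_i$ except the first $D$ with uniform
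labels, which we rename $y_1,\ldots,y_D$. The other points merely translate
$\sigma$.

For $j\le q$ let $g_j(y)=(\partial_jy^\nu)_\nu\in\R^D$. Choose $j_1,\ldots,j_D$ in
turn, taking $j_i$ to maximise the distance of $g_j(y_i)$ from the span of
$g_{j_1}(y_1),\ldots,g_{j_{i-1}}(y_{i-1})$. Call this distance $d_i$. Given
$y_1,\ldots,y_{i-1}$, take a unit vector orthogonal to the span, and regard it as
the coefficients of a polynomial $R$ with no constant term. For some $j$ we have
$\|\partial_jR\|\ge D^{-1/2}\ge C^{-k}$, and $d_i\ge|\partial_jR(y_i)|$. By Lemma
\ref{remez}, $P(d_i\le\theta^k)\le C\theta$ for all $\theta>0$, and so
$E\log^+(1/d_i)\le Ck$. By Markov's inequality, with probability at least
$1-\eta/4$,
\begin{equation}
|\det\{g_{j_1}(y_1),\ldots,g_{j_D}(y_D)\}|=\prod_id_i\ge e^{-CkD}. \label{jac}
\end{equation}

Now fix one of the $q^D$ possible sequences $(j_1,\ldots,j_D)$, and condition on
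all coordinates except the $j_i$th coordinate of $y_i$, for $i=1,\ldots,D$. These
$D$ free coordinates have joint density at most $C^D$. The vector $\sigma$ is a
polynomial function of them of degree at most $k$, with the determinant in
(\ref{jac}) as its Jacobian. By B\'ezout's theorem, each value of $\sigma$ is taken
at no more than $k^D$ points where the Jacobian is nonzero. The change of
variables formula therefore bounds the probability that the Jacobian is at least
$e^{-CkD}$ in absolute value and $\sigma\in B$ by $(Ck)^De^{CkD}{\rm vol}(B)$.

Sum over the $q^D$ sequences and remove the conditioning. We obtain an event
${\cal G}$ of probability at least $1-\eta/2$ such that
$P({\cal G},\sigma\in B)\le e^{CkD}{\rm vol}(B)$ for all $B$. Finally let $G$ be the
set of values of $\sigma$ for which $P({\cal G}\mid\sigma)\ge1/2$. Then
$P(\sigma\notin G)\le\eta$ and
$P(\sigma\in G\cap B)\le2P({\cal G},\sigma\in B)$, as required.
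\end{proof}

\medskip
\noindent{\bf References}

\parindent0pt\parskip4pt

Barankin, E.W. and Maitra, A.P. (1963). Generalization of the
Fisher--Darmois--Koopman--Pitman theorem on sufficient statistics.
{\em Sankhy\=a} A {\bf 25}, 217--244.

Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with
limited memory: a survey. {\em IEEE J. Sel. Areas Inform. Theory} {\bf 5}.

Brudnyi, Yu.A. and Ganzburg, M.I. (1973). On an extremal problem for polynomials
in $n$ variables. {\em Math. USSR Izv.} {\bf 7}, 345--356.

Durante, D., Pozza, F. and Szabo, B. (2024). Skewed Bernstein--von Mises theorem
and skew-modal approximations. {\em Ann. Statist.} {\bf 52}. arXiv:2301.03038.

Hayashi, M. and Tan, V.Y.F. (2018). Minimum rates of approximate sufficient
statistics. {\em IEEE Trans. Inform. Theory} {\bf 64}, 875--888.

Hjort, N.L. and Titterington, D.M. (2026). On Expectation Propagation and the
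Probabilistic Editor in some simple mixture problems. Manuscript of 2010,
arXiv:2602.19709.

Huggins, J.H., Adams, R.P. and Broderick, T. (2017). PASS-GLM: polynomial
approximate sufficient statistics for scalable Bayesian GLM inference. In
{\em Advances in Neural Information Processing Systems 30}.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a
refined analysis and new skew adjustment. arXiv:2306.07262.

Kolmogorov, A.N. and Tikhomirov, V.M. (1961). $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in functional spaces. {\em Amer. Math. Soc.
Transl.} (2) {\bf 17}, 277--364.

Lee, J., Choi, J. and Chae, M. (2025). Online Bernstein--von Mises theorem.
Preprint.

Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the
one-pass regime: frequentist validity and uncertainty quantification.
arXiv:2604.27442.

Makov, U.E. (1983). Approximate Bayesian procedures for dynamic linear models in
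the presence of jumps. {\em The Statistician} {\bf 32}, 207--213.

Michel, R. (1978). Higher order asymptotic sufficiency. {\em Sankhy\=a} A
{\bf 40}, 76--84.

Minka, T. (2001). Expectation Propagation for approximate Bayesian inference. In
{\em Proc. 17th Conf. Uncertainty in Artificial Intelligence}, pp. 362--369.

Opper, M. (1998). A Bayesian approach to on-line learning. In {\em On-line
Learning in Neural Networks}, Ed. D. Saad, pp. 363--378. Cambridge University
Press.

Smith, A.F.M. and Makov, U.E. (1978). A quasi-Bayes sequential procedure for
mixtures. {\em J. R. Statist. Soc.} B {\bf 40}, 106--112.

Titterington, D.M., Smith, A.F.M. and Makov, U.E. (1985). {\em Statistical
Analysis of Finite Mixture Distributions.} Chichester: Wiley.

\end{document}
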